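# GAUSSIAN BOUNDS FOR LEE–YANG VARIABLES AND HOTELLING'S $T^2$ TEST WITH DEPENDENT SIGNS

Claude

*Autonomous unpublished manuscript*

> Pinelis proved that Hotelling's statistic, in its self-normalized form, has tails at most $2e^3/9$ times those of $\chi^2_d$ when the observations carry independent fair signs. We allow the signs to be dependent. Suppose that, given the observations up to sign, the law of the signs is invariant under a global flip and has the Lee–Yang property. Zero-field ferromagnetic Ising signs, on any finite graph and at any temperature, are an example. After division by the largest eigenvalue of the correlation matrix of the signs, the statistic has tails at most $170$ times those of $\chi^2_d$, for every sample size and dimension. For each fixed $d$ the factor tends to $1$ in the far tail. We also show that every symmetric Lee–Yang variable $\xi$ of unit variance satisfies $\mathbf Ef(\xi)\le\mathbf Ef(Z)$, $Z\sim N(0,1)$, whenever $f''$ is convex, so that its tails are at most $2e^3/9$ times the normal ones. For zero-field Ising ferromagnets the Gaussian comparison extends to functions of all the spins with nonnegative fourth partial derivatives, under a growth condition.

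## 1. Introduction

Let $T^2$ be Hotelling's statistic of a sample $X_1,\dots,X_n$ in $\mathbb R^d$, and put $R^2=T^2/(1+T^2)$. Efron (1969) and Eaton and Efron (1970) considered orthant symmetric samples, whose law is unchanged when the observations are multiplied by independent fair signs. They found that the even moments of $n^{1/2}R$ then do not exceed those of $\chi_d$. Following work of Eaton (1970, 1974) on $d=1$, Pinelis (1994) passed from even powers to even convex functions with a convex second derivative, and deduced that
$$\mathbf P(n^{1/2}R\ge u)\le c\,\mathbf P(\chi_d\ge u),\qquad c=2e^3/9=4.463\ldots\tag{1.1}$$
The larger class of functions matters: Markov's inequality with even moments loses an unbounded factor, of order $u$ when $d=1$. For $d=1$, the factor $c$ was later replaced by $1+O(1/u)$ (Pinelis (2012)) and by the best constant $3.178\ldots$ (Bentkus and Dzindzalieta (2015)).

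These proofs treat one sign at a time and rely on independence. For dependent signs there is a counterpart of the Eaton–Efron inequality. Newman (1975a) showed that
$$\mathbf E\xi^{2m}\le\mathbf EZ^{2m},\qquad \mathbf Ee^{h\xi}\le e^{h^2/2}\tag{1.2}$$
for every *Lee–Yang variable* $\xi$ of unit variance. This means a symmetric subgaussian variable whose Laplace transform has only imaginary zeros; throughout, $Z\sim N(0,1)$. The main example is the standardized magnetization of an Ising ferromagnet. Havrilla, Nayar and Tkocz (2023) obtained sharp comparisons between even moments in this class. Bounds of the form (1.2) remain the working tool; see, e.g., Borgnia, Chung and Shapiro (2026). We know of no published analogue of (1.1) in this setting.

The main theorem below supplies one. Let $X_i=\sigma_iY_i$, where, given $Y_1,\dots,Y_n$, the sign vector $\sigma$ is symmetric and has the Lee–Yang property. Let $\kappa$ be the largest eigenvalue of its conditional correlation matrix. Then
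$$\mathbf P(n^{1/2}R\ge\kappa^{1/2}u)\le\min\{170,\ 1+\varepsilon_d(u)\}\,\mathbf P(\chi_d\ge u),\qquad u>0,\tag{1.3}$$
where $\varepsilon_d(u)$ depends only on $d$ and $u$, and tends to $0$ as $u\to\infty$ for each $d$. No moment, mixing or high-temperature condition is imposed. The scale $\kappa$ cannot be replaced by a smaller multiple of itself.

For a single Lee–Yang variable of unit variance we recover the full Eaton–Pinelis comparison:
$$\mathbf Ef(\xi)\le\mathbf Ef(Z)\quad\text{if $f''$ is convex},\tag{1.4}$$
$$\mathbf P(\xi\ge x)\le\min\{c,\ 1+C/x^2\}\,\mathbf P(Z\ge x),\qquad x>0,\tag{1.5}$$
with an absolute constant $C$. These inequalities apply to critical ferromagnets, and also to the null distributions of the Mann–Whitney and Jonckheere–Terpstra statistics without ties.

For a zero-field Ising ferromagnet $\sigma$ and the centered Gaussian vector $G$ with the same covariance, we prove moreover that
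$$\mathbf EF(\sigma)\le\mathbf EF(G)\tag{1.6}$$
whenever all fourth-order partial derivatives of $F$ are nonnegative and a growth condition holds. For $F=x_ix_jx_kx_l$ this is the inequality of Lebowitz (1974). For independent spins and a function of a linear form, it is Eaton's. Newman (1975b) extended Lebowitz's inequality in a different direction, to all monomials.

Section 2 writes $R^2$ as a quadratic form in the signs. Section 3 defines Lee–Yang symmetry and gives examples.

Section 4 contains (1.4) and (1.6). The proof of (1.4) uses the zeros of the *derivative* of the Laplace transform.

Section 5 treats linear forms with coefficients of both signs, which cannot be avoided in (1.3). Their zeros leave the imaginary axis, but they obey an inequality which suffices for tail bounds in every dimension.

Section 6 returns to Hotelling's test. The longer proofs are in Section 7, the Appendix.

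## 2. Hotelling's statistic as a quadratic form in the signs

Let $X$ be the $n\times d$ matrix with rows $X_i$, let $P_X$ be the orthoprojector onto its column space, and let $\nu=(1,\dots,1)^T$. As in Eaton and Efron (1970) and Pinelis (1994), define
$$nR^2=\nu^TP_X\nu,\qquad T^2=R^2/(1-R^2).$$
When the sample covariance matrix $S$ (with divisor $n$) is invertible, $T^2=\overline XS^{-1}\overline X^T$.

If $X_i=\sigma_iY_i$ with $\sigma_i=\pm1$, then $P_X=\Delta P_Y\Delta$ for $\Delta=\operatorname{diag}(\sigma)$. Hence
$$nR^2=\|P_Y\sigma\|^2,\qquad\operatorname{rank}P_Y\le d.\tag{2.1}$$
Here $\|\cdot\|$ is the Euclidean norm. For $a\in\mathbb R^n$ we write $|a|=(|a_1|,\dots,|a_n|)^T$.

## 3. Lee–Yang symmetry

A real random variable $\xi$ is a *Lee–Yang variable* if it is symmetric, $\mathbf Ee^{\delta\xi^2}<\infty$ for some $\delta>0$, and all zeros of $M(z)=\mathbf Ee^{z\xi}$ are purely imaginary. By Newman (1975a),
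$$M(z)=e^{bz^2}\prod_j(1+a_jz^2),\qquad b\ge0,\quad a_j>0,\quad 2b+2\sum_ja_j=\mathbf E\xi^2.\tag{3.1}$$

A random vector $\sigma\in\{-1,1\}^n$ is a *Lee–Yang sign vector* if $\sigma$ and $-\sigma$ have the same law and
$$\mathbf E\prod_i\zeta_i^{(1-\sigma_i)/2}\ne0\quad\text{for all complex }\zeta_i\text{ with }|\zeta_i|<1.\tag{3.2}$$
If all $a_i\ge0$, then $\langle a,\sigma\rangle$ is a Lee–Yang variable: take $\zeta_i=e^{-2za_i}$, and use Hurwitz's theorem when some $a_i$ vanish.

We say that the sample has *Lee–Yang symmetry* if $X_i=\sigma_iY_i$, possibly on an enlarged probability space, where conditionally on $Y$ the vector $\sigma$ is a Lee–Yang sign vector. Put
$$\Sigma=\mathbf E(\sigma\sigma^T\mid Y),\qquad\kappa=\lambda_{\max}(\Sigma).$$
Both may depend on $Y$. Orthant symmetry is the case of independent signs, with $\kappa=1$.

**Example 3.1.** The zero-field Ising model is the law
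$$\mathbf P(\sigma=s)\propto\exp\sum_{i<j}J_{ij}s_is_j.\tag{3.3}$$
It is a *ferromagnet* if all $J_{ij}\ge0$. In that case (3.2) is the theorem of Lee and Yang (1952).

**Example 3.2.** Let $(X_i)$ be a Markov chain in $\mathbb R^d$ with an even initial density and positive transition densities satisfying $p_i(-x,-y)=p_i(x,y)$. Given the unordered pairs $\{\pm X_i\}$, choose representatives $Y_i$ successively, by a fixed rule, so that
$$J_i=\tfrac12\log\frac{p_i(Y_{i-1},Y_i)}{p_i(Y_{i-1},-Y_i)}\ge0.$$
The conditional law of the signs is proportional to $\exp\sum_iJ_i\sigma_{i-1}\sigma_i$. So every such chain has Lee–Yang symmetry, with $\Sigma_{ij}=\prod_{i<l\le j}\tanh J_l$ for $i<j$.

**Example 3.3.** Nonnegative linear combinations of the spins of a zero-field $\phi^4$ ferromagnet are Lee–Yang variables (Simon and Griffiths (1973)). So, after centering, is any integer variable whose generating polynomial has all its zeros on the unit circle; see Hwang and Zacharovas (2015) for many instances. The null laws of the Mann–Whitney, Jonckheere–Terpstra and Kendall statistics without ties are of this kind, since their generating polynomials are normalized $q$-multinomial coefficients.

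## 4. Comparison of generalized moments

**Theorem 4.1.** *Let $\xi$ be a Lee–Yang variable with $\mathbf E\xi^2=1$. Then $\mathbf Ef(\xi)\le\mathbf Ef(Z)$ for every $f\in C^2(\mathbb R)$ with $f''$ convex. The expectations may equal $+\infty$.*

Proof. See Appendix.

**Corollary 4.2.** *Under the same condition, $\mathbf P(\xi\ge x)\le c\,\mathbf P(Z\ge x)$ for all $x$.*

Proof. Take $f(y)=(y-t)_+^3$ and apply Lemma 7.1.

For ferromagnets the spins can be compared jointly with Gaussian ones.

**Theorem 4.3.** *Let $\sigma$ be a ferromagnet (3.3), $\Sigma=\mathbf E\sigma\sigma^T$ and $G\sim N(0,\Sigma)$. Let $F\in C^4(\mathbb R^n)$ and its derivatives up to order two grow at most exponentially. If $\partial_i\partial_j\partial_k\partial_lF\ge0$ for all $i,j,k,l$, distinct or not, then $\mathbf EF(\sigma)\le\mathbf EF(G)$.*

Proof. See Appendix.

**Corollary 4.4.** *Let $\sigma$ and $G$ be as in Theorem 4.3, and let $A$ be a $k\times n$ matrix with nonnegative entries. Then, with inequalities between vectors read coordinatewise,*
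$$\mathbf P(A\sigma\ge x)\le c^k\,\mathbf P(AG\ge x),\qquad x\in\mathbb R^k.$$

Proof. The function $\psi_\epsilon(y)=\mathbf E(y+\epsilon Z)_+^3$ and its first four derivatives are nonnegative. Apply Theorem 4.3 to $F(s)=\prod_l\psi_\epsilon((As)_l-t_l)$, let $\epsilon\downarrow0$, and use Lemma 7.1.

In the next statement both the couplings and the coefficients may have arbitrary signs.

**Corollary 4.5.** *Let $\sigma$ have the law (3.3) with real $J_{ij}$, and let $\tilde\Sigma$ be the correlation matrix of the ferromagnet with couplings $|J_{ij}|$. For every $a\ne0$ and every $x$,*
$$\mathbf P\Big(\langle a,\sigma\rangle\ge x\,(|a|^T\tilde\Sigma|a|)^{1/2}\Big)\le c\,\mathbf P(Z\ge x).$$

Proof. See Appendix.

## 5. Zeros off the imaginary axis and tail bounds

**Proposition 5.1.** *Let $\sigma$ be a Lee–Yang sign vector, $\Sigma=\mathbf E\sigma\sigma^T$, and $a\in\mathbb R^n$. The zeros $z_k$ of $\mathbf Ee^{z\langle a,\sigma\rangle}$, counted with multiplicity, satisfy*
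$$\sum_k|z_k|^{-2}\le|a|^T\Sigma|a|.\tag{5.1}$$

Proof. See Appendix.

By (3.1), equality holds when all $a_i\ge0$.

Let $\mathcal Z$ be the class of real random variables whose Laplace transform has the form
$$M(z)=e^{bz^2}\prod_j(1+c_jz^2),\qquad b\ge0,\quad c_j\in\mathbb C,\quad b+\sum_j|c_j|\le\tfrac12.\tag{5.2}$$
It contains all Lee–Yang variables of variance at most $1$. An even entire function of exponential type has a Hadamard product in $z^2$ with no exponential factor. Proposition 5.1 therefore gives
$$\langle a,\sigma\rangle\in\mathcal Z\quad\text{whenever }|a|^T\Sigma|a|\le1.\tag{5.3}$$

For a variable in $\mathcal Z$ put
$$U(z)=M(z)e^{-z^2/2},\qquad D(x)=-\log U(x),\quad x>0.$$

**Proposition 5.2.** *For every variable in $\mathcal Z$ and every $x>0$,*
$$|U(z)|\le1\qquad\text{if }|\arg z|\le\pi/8,\tag{5.4}$$
$$\log|U(z)|\le11\,D(x)\max(1,|z|/x)^4\qquad\text{for all }z,\tag{5.5}$$
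$$\log|M(z)|\le\frac{x^2}2-\frac{x^4y^2}{24|z|^4}\qquad\text{if }z=x+iy.\tag{5.6}$$

Proof. See Appendix.

The angle $\pi/8$ also appears in Bobkov, Chistyakov and Götze (2024), in a condition on zeros which implies strict subgaussianity.

**Theorem 5.3.** *There is an absolute constant $C$ such that, for all $\xi\in\mathcal Z$ and $x>0$,*
$$\mathbf P(\xi\ge x)\le(1+C/x^2)\,\mathbf P(Z\ge x).$$

Proof. See Appendix.

Together with Corollary 4.2 this proves (1.5). The next theorem passes from one-dimensional marginals to the norm.

**Theorem 5.4.** *Let $V$ be a bounded random vector in $\mathbb R^d$ such that $\langle\theta,V\rangle\in\mathcal Z$ for every unit vector $\theta$. Then, for $u>0$,*
$$\mathbf P(\|V\|\ge u)\le170\,\mathbf P(\chi_d\ge u),\tag{5.7}$$
$$\mathbf P(\|V\|\ge u)\le(1+\varepsilon_d(u))\,\mathbf P(\chi_d\ge u),\tag{5.8}$$
*where $\varepsilon_d(u)$ does not depend on $V$, and $\varepsilon_d(u)\to0$ as $u\to\infty$ for each fixed $d$.*

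Proof. See Appendix.

## 6. Inequalities for $T^2$ under Lee–Yang symmetry

**Theorem 6.1.** *If the sample has Lee–Yang symmetry, then (1.3) holds for all $n$, $d$ and $u>0$. For $d=1$ one may take $\varepsilon_1(u)=C/u^2$. If $d=1$ and the signs are conditionally a ferromagnet (3.3), then $170$ may be replaced by $c$.*

Proof. Condition on $Y$, and embed the range of $P_Y$ isometrically in $\mathbb R^d$. Each marginal of $V=\kappa^{-1/2}P_Y\sigma$ in a unit direction is $\langle a,\sigma\rangle$ with $\|a\|^2\le1/\kappa$. Thus $|a|^T\Sigma|a|\le1$. Now use (2.1), (5.3), Theorems 5.3 and 5.4, and Corollary 4.5.

**Corollary 6.2.** *Let the Markov chain of Example 3.2 satisfy $p_i(x,y)\le Kp_i(x,-y)$ for all $i,x,y$. Then (1.3) holds with $K$ in place of $\kappa$.*

Proof. We have $\tanh J_i\le\rho=(K-1)/(K+1)$. So the row sums of $\Sigma$ are at most $(1+\rho)/(1-\rho)=K$.

The scale in (1.3) is sharp. Let $\sigma$ be the stationary symmetric sign chain with $\mathbf E\sigma_i\sigma_{i+1}=\rho\in[0,1)$. Let $Y_i$ be the $k$th basis vector on the $k$th of $d$ equal consecutive blocks. As $n\to\infty$, we have $\kappa\to(1+\rho)/(1-\rho)$, and $nR^2/\kappa\to\chi_d^2$ in distribution. Hence no smaller multiple of $\kappa$ can be used, and the factor $1+\varepsilon_d(u)$ cannot be less than $1$.

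Let $x_d(\delta)$ and $z_\delta$ be the upper $\delta$-quantiles of $\chi_d$ and $Z$. Put
$$\tilde x(\delta)=\inf\{x:\ \mathbf P(n^{1/2}R\ge\kappa^{1/2}x)\le\delta\}.$$
We use the following consequence of the stochastic monotonicity of $\chi_d-(d-1)^{1/2}$, proved in Pinelis (1994):
$$\mathbf P(\chi_d\ge(d-1)^{1/2}+w)\ge\mathbf P(Z\ge2^{1/2}w),\qquad w\in\mathbb R.\tag{6.1}$$

**Theorem 6.3.** *Under Lee–Yang symmetry, for all $n$, $d$ and $0<\delta<1/2$,*
$$\tilde x(\delta)\le x_d(\delta/170)\le x_d(\delta)+7.3/z_\delta.$$

Proof. The first inequality follows from Theorem 6.1. Put $u=x_d(\delta)$. By (6.1), $u-(d-1)/u\ge u-(d-1)^{1/2}\ge2^{-1/2}z_\delta$. So the logarithmic derivative of the density of $\chi_d$ is at most $-2^{-1/2}z_\delta$ on $[u,\infty)$. It follows that $\mathbf P(\chi_d\ge u+h)\le\delta\exp(-2^{-1/2}z_\delta h)$ for $h\ge0$. Finally, $2^{1/2}\log170<7.3$.

Thus the excess over the $\chi_d$ critical value tends to zero with the level, uniformly in the dimension, the sample size and the law of the signs. For fixed $d$, the test that rejects when $n^{1/2}R\ge\kappa^{1/2}x_d(\delta)$ has size at most $(1+o(1))\delta$ as $\delta\downarrow0$, uniformly over samples with Lee–Yang symmetry. To use either test one needs $\kappa$ or an upper bound for it, as in Corollary 6.2.

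**Remark 6.4.** The constant $170$ has not been optimized. We have not proved that it can be replaced by $c$ for $d\ge2$, nor that the convergence in (5.8) is uniform in $d$ as $u-d^{1/2}\to\infty$. The best constant in Corollary 4.2 lies between $3.178\ldots$ and $c$.

## 7. Appendix

**Proof of Theorem 4.1.** If the product in (3.1) is empty, then $\xi$ is normal. Otherwise put
$$H(u)=2b+\sum_j\frac{2a_j}{1+a_ju},\qquad M^*(z)=\frac{M'(z)}z=M(z)H(z^2).$$
The function $M^*$ is the Laplace transform of $w_0(t)=\mathbf E(\xi;\,\xi>t)\ge0$, the zero-bias density of Goldstein and Reinert (1997).

We have $H(0)=1$, $H>0$ on $[0,\infty)$, and $\operatorname{Im}H<0$ in the upper half-plane. So $1/H$ is a real meromorphic function mapping the upper half-plane into itself, and its poles are negative numbers $-s_k^2$. Its Nevanlinna representation (Levin (1964), Ch. VII) reads
$$\frac1{H(u)}=1+\gamma_0u+\sum_{k\ge1}\frac{\gamma_ku}{1+u/s_k^2},\qquad\gamma_k\ge0.$$
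Consequently, for $z>0$,
$$M(z)-M^*(z)=z^2\Big[\gamma_0M^*(z)+\sum_{k\ge1}\gamma_k\frac{M^*(z)}{1+z^2/s_k^2}\Big].\tag{7.1}$$

We claim that each quotient in (7.1) is the Laplace transform of a nonnegative function. Put
$$w_k(t)=\mathbf E\big(\xi\,[1-\cos s_k(\xi-t)];\ \xi>t\big).$$
Clearly $w_k(t)\ge0$ for $t\ge0$. Since $H(-s_k^2)=0$, we have $M'(is_k)=0$, that is, $\mathbf E\xi\sin s_k\xi=0$. By symmetry, $\mathbf E\xi=\mathbf E\xi\cos s_k\xi=0$. Hence $\mathbf E\xi[1-\cos s_k(\xi-t)]=0$ for every $t$, and so
$$w_k(t)=\mathbf E\big(-\xi\,[1-\cos s_k(\xi-t)];\ \xi\le t\big)\ge0\qquad\text{for }t<0.$$
By Fubini's theorem, for $z>0$,
$$\int e^{zt}w_k(t)\,dt=M'(z)\int_0^\infty e^{-zy}(1-\cos s_ky)\,dy=\frac{M^*(z)}{1+z^2/s_k^2}.$$
This proves the claim. Thus $M(z)-M^*(z)=z^2\int e^{zt}W(t)\,dt$, where $W=\sum_{k\ge0}\gamma_kw_k\ge0$.

Next, for $0<r<1$,
$$\frac d{dr}\Big[M(r^{1/2}z)e^{(1-r)z^2/2}\Big]=\frac{z^2}2e^{(1-r)z^2/2}(M^*-M)(r^{1/2}z).$$
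Integration in $r$ gives
$$\frac{e^{z^2/2}-M(z)}{z^4}=\int_0^1\frac r2\int\mathbf E\exp\{z(r^{1/2}t+(1-r)^{1/2}Z)\}\,W(t)\,dt\,dr.$$
The right side is the Laplace transform of a nonnegative measure. For $z>0$, the left side is the Laplace transform of the continuous function $\frac16[\mathbf E(Z-t)_+^3-\mathbf E(\xi-t)_+^3]$. By uniqueness, this function is nonnegative.

So the theorem holds for $(x-t)_+^3$ and, by symmetry, for $(t-x)_+^3$. Any $f$ with $f''$ convex is a cubic polynomial plus
$$\int_{t>0}(x-t)_+^3\,\mu(dt)+\int_{t\le0}(t-x)_+^3\,\mu(dt)$$
for a nonnegative measure $\mu$. The first three moments of $\xi$ and $Z$ agree, so Tonelli's theorem completes the proof.

The next lemma is the method of Eaton (1974) and Pinelis (1994, 1998) for extracting tail bounds, applied in each coordinate.

**Lemma 7.1.** *Let $V$ be a random vector and $G$ a Gaussian vector in $\mathbb R^k$. If $\mathbf E\prod_l(V_l-t_l)_+^3\le\mathbf E\prod_l(G_l-t_l)_+^3$ for all $t\in\mathbb R^k$, then $\mathbf P(V\ge x)\le c^k\mathbf P(G\ge x)$ for all $x$.*

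Proof. First let $G$ be nondegenerate. The function $\Phi(y)=\mathbf P(G\ge y)$ is log-concave, and $\lambda=-\nabla\log\Phi(x)$ has positive coordinates. Thus $\Phi(y)\le\Phi(x)e^{-\langle\lambda,y-x\rangle}$. With $t_l=x_l-3/\lambda_l$,
$$\mathbf P(V\ge x)\prod_l\frac{27}{\lambda_l^3}\le\int_{y\ge t}\Phi(y)\prod_l3(y_l-t_l)^2\,dy\le\Phi(x)\prod_l\frac{6e^3}{\lambda_l^3}.$$
In general, add an independent $N(0,\epsilon I)$ vector to both $V$ and $G$; this preserves the hypothesis. Apply the result at $x-(h,\dots,h)$, and let $\epsilon\downarrow0$ and then $h\downarrow0$.

**Proof of Theorem 4.3.** Write $\langle\cdot\rangle_J$ for expectation under (3.3). For a function $g$ on the cube, let $E_ig$ and $\nabla_ig$ be the half-sum and half-difference of its values at $\sigma_i=1$ and $\sigma_i=-1$. Thus $g=E_ig+\sigma_i\nabla_ig$. Call $h$ supermodular if $\nabla_k\nabla_lh\ge0$ for $k\ne l$.

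We recall the random-cluster representation (Grimmett (2006), Chs. 1 and 3). A ferromagnet is obtained by sampling an edge set $\omega$ from a measure $\phi_J$ and giving independent fair signs to its clusters. The measure $\phi_J$ is positively associated and stochastically increasing in $J$. In particular, all spin correlations are nonnegative.

For supermodular $h$, merging two clusters increases the conditional mean of $h$. Indeed, the increase is a quarter of the mean of $h_{++}+h_{--}-h_{+-}-h_{-+}\ge0$, where the subscripts are the signs of the two clusters. Applying $E_i$ amounts to splitting $i$ off its cluster. Therefore
$$\langle E_ih\rangle_{J'}\le\langle h\rangle_J\qquad\text{for supermodular $h$ and }0\le J'\le J.\tag{7.2}$$

We claim that, if every $\nabla_jg$ is supermodular, then
$$\langle\sigma_ig\rangle_J\le\sum_j\langle\sigma_i\sigma_j\rangle_J\,\langle\nabla_jg\rangle_J.\tag{7.3}$$
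We use induction on the number of edges with positive coupling. The inductive step is a single step of a random-walk expansion, in the spirit of Aizenman (1982) and Brydges, Fröhlich and Spencer (1982).

If $i$ is isolated, (7.3) is an equality. Otherwise let $k_1,\dots,k_r$ be its neighbours, and obtain $J^l$ from $J$ by deleting the edges $ik_l,\dots,ik_r$. The weights $\pi_J=\prod_{j<k}(1+\sigma_j\sigma_k\tanh J_{jk})$ are proportional to (3.3), and telescoping gives
$$\pi_J=\pi_{J^1}+\sum_{l=1}^r\sigma_i\sigma_{k_l}\tanh(J_{ik_l})\,\pi_{J^l}.$$
Since $\pi_{J^1}$ does not depend on $\sigma_i$, there are numbers $\alpha_l\ge0$ such that
$$\langle\sigma_iv\rangle_J=\sum_l\alpha_l\langle\sigma_{k_l}v\rangle_{J^l}\qquad\text{for every $v$ not depending on $\sigma_i$.}\tag{7.4}$$
Take $v=E_ig$. The induction hypothesis and (7.2) give
$$\langle\sigma_iE_ig\rangle_J\le\sum_l\alpha_l\sum_{j\ne i}\langle\sigma_{k_l}\sigma_j\rangle_{J^l}\langle E_i\nabla_jg\rangle_{J^l}\le\sum_{j\ne i}\Big(\sum_l\alpha_l\langle\sigma_{k_l}\sigma_j\rangle_{J^l}\Big)\langle\nabla_jg\rangle_J.$$
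By (7.4) with $v=\sigma_j$, the inner sum equals $\langle\sigma_i\sigma_j\rangle_J$. Adding $\langle\nabla_ig\rangle_J$ to both sides proves (7.3).

Now let $g\in C^3(\mathbb R^n)$ have nonnegative third partial derivatives, so that (7.3) applies. Convexity of $\partial_jg$ in $x_j$ gives $\nabla_jg=\frac12\int_{-1}^1\partial_jg\,dx_j\le E_j\partial_jg$. Also, $\partial_jg$ is supermodular. By (7.2) and (7.3),
$$\mathbf E\sigma_ig(\sigma)\le\sum_j\Sigma_{ij}\,\mathbf E\partial_jg(\sigma).\tag{7.5}$$

Finally, let $G$ be independent of $\sigma$, and put $S_r=r^{1/2}\sigma+(1-r)^{1/2}G$. Gaussian integration by parts gives
$$2\frac d{dr}\mathbf EF(S_r)=r^{-1/2}\sum_i\mathbf E\sigma_i\partial_iF(S_r)-\sum_{i,j}\Sigma_{ij}\mathbf E\partial_i\partial_jF(S_r).$$
This is nonpositive by (7.5), applied conditionally on $G$. The theorem follows.

**Proof of Corollary 4.5.** We use the random-cluster representation for couplings of both signs (cf. Newman (1997)). With $p_{ij}=1-e^{-2|J_{ij}|}$,
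$$e^{J_{ij}\sigma_i\sigma_j}=e^{|J_{ij}|}\big[1-p_{ij}+p_{ij}I\{J_{ij}\sigma_i\sigma_j>0\}\big].$$
Expand the product over edges. The resulting edge set $\omega$ has the law $\phi_{|J|}$, conditioned on the event that some configuration satisfies $J_{ij}\sigma_i\sigma_j>0$ on all edges of $\omega$. This event is decreasing, so the law of $\omega$ is stochastically below $\phi_{|J|}$.

Given $\omega$, we have $\langle a,\sigma\rangle=\sum_C\epsilon_Cb_C$, where the $\epsilon_C$ are independent fair signs indexed by the clusters, and $|b_C|\le\sum_{i\in C}|a_i|$. For convex $f$, replacing $b_C$ by $\sum_{i\in C}|a_i|$ can only increase $\mathbf Ef(\sum_C\epsilon_Cb_C)$. The new expectation is increasing in $\omega$, since $f(\langle|a|,\cdot\rangle)$ is supermodular. Hence
$$\mathbf Ef(\langle a,\sigma\rangle)\le\mathbf Ef(\langle|a|,\tilde\sigma\rangle),$$
where $\tilde\sigma$ is the ferromagnet with couplings $|J|$. Take $f(y)=(y-t)_+^3$, and apply Theorem 4.1 and Lemma 7.1.

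**Proof of Proposition 5.1.** We use the following form of the theorem of Helton and Vinnikov (2007), given by Borcea and Brändén (2010). If a real polynomial $p(y_1,y_2)$ has no zeros with $\operatorname{Im}y_1>0$ and $\operatorname{Im}y_2>0$, then
$$p(y_1,y_2)=\pm\det(A_0+y_1A_1+y_2A_2),\tag{7.6}$$
where the matrices are real symmetric and $A_1,A_2$ are nonnegative definite.

By Hurwitz's theorem and Fatou's lemma, $\sum|z_k|^{-2}$ is lower semicontinuous under locally uniform convergence of entire functions equal to $1$ at the origin. So we may assume that all $a_i\ne0$. Put
$$G_m(z_1,z_2)=\mathbf E\prod_{a_i>0}\Big(1+\frac{z_1|a_i|\sigma_i}m\Big)^m\prod_{a_i<0}\Big(1+\frac{z_2|a_i|\sigma_i}m\Big)^m.$$
For $\operatorname{Re}t>0$ we have $(1+t\sigma_i)^m=(1+t)^m\zeta^{(1-\sigma_i)/2}$, where $\zeta=((1-t)/(1+t))^m$ lies in the open unit disc. By (3.2), $G_m$ has no zeros with $\operatorname{Re}z_1>0$ and $\operatorname{Re}z_2>0$. It is also even, with real coefficients. Hence (7.6) applies to $p(y_1,y_2)=G_m(-iy_1,-iy_2)$, and $A_0$ is invertible because $p(0,0)=1$.

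Let $A=A_1+A_2$. Since $-A\le A_1-A_2\le A$, we can write $A_1-A_2=A^{1/2}KA^{1/2}$ with $K$ a contraction. For the symmetric matrix $N=A^{1/2}A_0^{-1}A^{1/2}$,
$$p(y,y)=\det(I+yN),\qquad p(y,-y)=\det(I+yNK).$$
The first polynomial is even. Therefore $\operatorname{tr}N=0$, and $\operatorname{tr}N^2$ is the second derivative of $G_m(z,z)$ at $z=0$.

The numbers $|z|^{-1}$, as $z$ runs over the zeros of $G_m(z,-z)$, are the moduli of the nonzero eigenvalues of $NK$. By Schur's inequality, the sum of their squares is at most $\|NK\|_{HS}^2\le\operatorname{tr}N^2$.

As $m\to\infty$, we have $G_m(z,-z)\to\mathbf Ee^{z\langle a,\sigma\rangle}$ and $G_m(z,z)\to\mathbf Ee^{z\langle|a|,\sigma\rangle}$ locally uniformly. This gives (5.1).

**Proof of Proposition 5.2.** Let $\operatorname{Re}w\ge0$. For real $c_j$ we have $|1+c_jw|\le|1+|c_j|w|$. The nonreal $c_j$ come in conjugate pairs. For such a pair, convexity in the middle coefficient gives
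$$\big|1+2(\operatorname{Re}c_j)w+|c_j|^2w^2\big|\le\max_\pm\big|1\pm|c_j|w\big|^2=\big|1+|c_j|w\big|^2.$$
Hence
$$|M(z)|\le e^{b\operatorname{Re}z^2}\prod_j\big|1+|c_j|z^2\big|\qquad\text{if }\operatorname{Re}z^2\ge0.\tag{7.7}$$
If $|\arg v|\le\pi/4$, then $|1+v|^2\le1+2\operatorname{Re}v+2(\operatorname{Re}v)^2\le e^{2\operatorname{Re}v}$. This proves (5.4).

Put
$$\Psi(x)=\sum_j\frac{|c_j|^2x^4}{2(1+|c_j|x^2)},\qquad\beta=\tfrac12-b-\sum_jc_j\ge0.$$
Since $v-\log(1+v)\ge v^2/(2+2v)$ for $v\ge0$, (7.7) gives $\Psi(x)\le D(x)$. For complex $v$,
$$\log|(1+v)e^{-v}|\le\min\big(|v|^2/2,\ 2|v|\big)\le\frac{5|v|^2}{2(1+|v|)}.$$
Therefore $\log|U(z)|\le-\beta\operatorname{Re}z^2+5\Psi(|z|)$. At $z=x$ this yields $\beta x^2\le6D(x)$. With $\varrho=\max(1,|z|/x)$ we also have $\Psi(|z|)\le\varrho^4\Psi(x)$, and (5.5) follows.

For $z=x+iy$, the inequality $|M(z)|\le M(x)$ and (5.5) give
$$\log|M(z)|\le\frac{x^2}2-D(x),\qquad\log|M(z)|\le\frac{x^2-y^2}2+11\varrho^4D(x).$$
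Average these with weights in the ratio $11\varrho^4:1$ to obtain (5.6).

**Lemma 7.2.** *For $\eta,T>0$ there is a continuous integrable function $g(y)\ge e^{-\eta y}I\{y\ge0\}$ such that $\int g=1/\eta+2\pi/T$ and $\hat g(t)=\int e^{-ity}g(y)\,dy$ vanishes for $|t|>T$. Consequently, if $\mathbf Ee^{\eta\xi}<\infty$, then*
$$\mathbf P(\xi\ge q)\le\frac{e^{-\eta q}}{2\pi}\Big(\frac1\eta+\frac{2\pi}T\Big)\int_{-T}^T\big|\mathbf Ee^{(\eta+it)\xi}\big|\,dt.\tag{7.8}$$

Proof. The Beurling–Selberg majorant $g_v$ of the indicator of $[0,v]$ has integral $v+2\pi/T$ and Fourier transform supported in $[-T,T]$; see Vaaler (1985). Take $g=\int_0^\infty\eta e^{-\eta v}g_v\,dv$. For (7.8), use $I\{\xi\ge q\}\le e^{\eta(\xi-q)}g(\xi-q)$, Fourier inversion, and $|\hat g|\le\int g$.

Below, $\varphi$ is the standard normal density, and
$$B=1+2\pi\cot(\pi/8)<16.2.$$
We also use the standard bound $\varphi(x)/x\le(1+x^{-2})\mathbf P(Z\ge x)$.

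**Proof of Theorem 5.3.** Here $C$ denotes absolute constants, and $D=D(x)\ge0$. With $\eta=q=x$, (7.8) becomes
$$\mathbf P(\xi\ge x)\le\frac{\varphi(x)}x\Big(1+\frac{2\pi x}T\Big)\int_{-T}^T|U(x+it)|\,\varphi(t)\,dt.\tag{7.9}$$
For $T=x\tan(\pi/8)$, (5.4) gives
$$\mathbf P(\xi\ge x)\le B\varphi(x)/x,\qquad x>0.\tag{7.10}$$
It suffices to prove the theorem for $x$ above an absolute constant.

Suppose that $D\ge8$, and keep the same $T$. From $|M(x+it)|\le M(x)$ we get $|U(x+it)|\le e^{-D+t^2/2}$. The geometric mean of this bound and (5.4) is $e^{-D/2+t^2/4}$. So the right side of (7.9) is at most $2^{1/2}Be^{-4}\varphi(x)/x<\varphi(x)/x$, which is enough.

Suppose that $D<8$. By (5.5), $|U|\le1+CD$ on $|z|\le3x$. Since $U(0)=1$, the Borel–Carathéodory inequality gives $|U'|\le CD/x$ on $|z|\le2x$. Thus
$$|U(x+it)|\le e^{-D}+CD|t|/x\qquad\text{for }|t|\le x.$$
Take $T=x^2/(14(D+x^{-2})^{1/2})$. For $x\le|t|\le T$, (5.5) gives $|U(x+it)|\le\exp(44Dt^4/x^4)\le e^{t^2/4}$. Hence
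$$\mathbf P(\xi\ge x)\le\frac{\varphi(x)}x\Big(1+\frac{CD^{1/2}}x+\frac C{x^2}\Big)\Big(e^{-D}+\frac{CD}x+Ce^{-x^2/4}\Big).$$
We have $e^{-D}\le1-D/9$ on $[0,8]$. For large $x$, the product of the two brackets is therefore at most
$$\exp\big(CD^{1/2}/x-D/18+C/x^2\big)\le\exp(C'/x^2).$$
The theorem follows.

**Proof of (5.7).** For $d=1$ and $u\ge1$, (7.10) gives the factor $2B$. For $u<1$ we have $\mathbf P(\chi_1\ge u)>0.3$.

For $d=2$ we have $\mathbf P(\chi_2\ge u)=e^{-u^2/2}$, so we may assume $u^2\ge2$. Put $x=(u^2-1)^{1/2}$. If $\|v\|\ge u$, then $\langle\theta,v\rangle\ge x$ on a fraction at least $1/(\pi u)$ of the unit circle. Averaging (7.10) over $\theta$ gives
$$\mathbf P(\|V\|\ge u)\le\pi uB\varphi(x)/x\le B(\pi e)^{1/2}e^{-u^2/2}<48\,e^{-u^2/2}.$$

For general $d$ put $m=d/2$, $Q=\|V\|^2/2$, $L(\lambda)=\mathbf Ee^{\lambda Q}$, and
$$\overline M(s)=\int\mathbf E\exp\{(2s)^{1/2}\langle\theta,V\rangle\}\,d\theta,$$
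where $d\theta$ is the uniform probability on the unit sphere. The function $\overline M$ is entire, and has order at most $1/2$ because $V$ is bounded. For all complex $\lambda$ and all $|\delta|<\pi/2$,
$$L(\lambda)=\frac1{\Gamma(m)}\int_{\arg w=\delta}w^{m-1}e^{-w}\,\overline M(\lambda w)\,dw.\tag{7.11}$$
For $\lambda>0$ and $\delta=0$, this is the identity $L(\lambda)=\mathbf E\exp(\lambda^{1/2}\langle G,V\rangle)$ in polar coordinates, with $G$ an independent standard normal vector. Analytic continuation and rotation of the ray give the general case.

By (5.4), $|\overline M(s)|\le e^{\operatorname{Re}s}$ for $|\arg s|\le\pi/4$. Hence
$$|L(\lambda)|\le\big(\operatorname{Re}[e^{i\delta}(1-\lambda)]\big)^{-m},\tag{7.12}$$
provided that $|\delta+\arg\lambda|\le\pi/4$ and the real part is positive.

Let $d\ge3$. If $u<1+(d+1)^{1/2}$, then $u-(d-1)^{1/2}<3-2^{1/2}$. So (6.1) gives $\mathbf P(\chi_d\ge u)\ge\mathbf P(Z\ge2.25)>1/170$, and (5.7) holds.

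Otherwise put $q=u^2/2$ and $y=q-m$, so that $y>0$ and $y^2\ge2q$. Take $\eta=y/q$ and $T=\eta\tan(\pi/8)$. For $\lambda=\eta+it$ with $0\le t\le T$, every $\delta\in[0,\pi/8]$ is allowed in (7.12). Writing $t=(1-\eta)\tau$, we get
$$|L(\lambda)|\le(1-\eta)^{-m}(\cos\delta+\tau\sin\delta)^{-m}.$$
Choose $\delta=\min(\arctan\tau,\pi/8)$, and treat negative $t$ by conjugation. Then $\int_{-T}^T|L(\eta+it)|\,dt\le(1-\eta)^{1-m}I_m$, where
$$I_m=2\int_0^{\pi/8}\cos^{m-2}\delta\,d\delta+\frac{2\cos^{m-1}(\pi/8)}{(m-1)\sin(\pi/8)}\le\frac{2.94}{m^{1/2}}+\frac{5.23}{m-1}\le\frac{16}{m^{1/2}}.$$
Here we used $\cos\delta\le e^{-\delta^2/2}$ and $m\ge3/2$. Since $1-\eta=m/q$, (7.8) yields
$$\mathbf P(Q\ge q)\le\frac{BI_m}{2\pi}\,e^mm^{1-m}\,\frac{q^me^{-q}}y.\tag{7.13}$$

For the Gaussian tail, let $h(q)=q^me^{-q}y/(y^2+q)$ with $y=q-m$. Differentiation gives
$$-h'(q)=q^{m-1}e^{-q}\,\frac{y^4+2qy^2-qm}{(y^2+q)^2}\le q^{m-1}e^{-q}.$$
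Therefore
$$\mathbf P(\chi_d\ge u)\ge\frac{h(q)}{\Gamma(m)}\ge\frac23\,\frac{q^me^{-q}}{\Gamma(m)\,y}.\tag{7.14}$$
Divide (7.13) by (7.14), and use $\Gamma(m+1)\le(2\pi m)^{1/2}(m/e)^me^{1/(12m)}$. The ratio is at most
$$\tfrac32\cdot16.2\cdot16\cdot(2\pi)^{-1/2}e^{1/18}<170.$$

**Proof of (5.8).** Fix $d$ and keep the notation above. We first bound $L'$ near the line $\operatorname{Re}\lambda=1$. All constants are independent of $V$.

Taking $\delta=\pm\pi/8$ in (7.12) gives $|L(\lambda)|\le C_d|1-\lambda|^{-m}$ when $0<|1-\lambda|\le1/4$ and $|\arg(1-\lambda)|\le9\pi/16$.

Any other point of the line has the form $\lambda_0=e^{i\alpha}/\cos\alpha$ with $0<|\alpha|<\pi/2$. For $\lambda$ near $\lambda_0$, take $\delta=2\alpha-\arg\lambda$ in (7.11). By (5.6), the modulus of the integrand is at most $|w|^{m-1}e^{-\gamma|w|}$, where
$$\gamma=\cos\delta-|\lambda|\big(\cos^2\alpha-\tfrac1{12}\cos^4\alpha\sin^2\alpha\big).$$
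At $\lambda=\lambda_0$ this equals $\frac1{12}\cos^3\alpha\sin^2\alpha>0$. So $L$ is uniformly bounded in a neighbourhood of $\lambda_0$.

By Cauchy's estimates and compactness, for each $T$ and all sufficiently large $q$,
$$|L'(\lambda)|\le C_{d,T}|1-\lambda|^{-m-1}\qquad\text{if }\operatorname{Re}\lambda=1-1/q,\quad|\operatorname{Im}\lambda|\le T.\tag{7.15}$$

Now take any sequence $q\to\infty$, with $V$ allowed to depend on $q$. The functions $s\mapsto e^{-qs}\overline M(qs)$ are bounded by $1$ in the sector $|\arg s|<\pi/4$. By Montel's theorem, we may pass to a subsequence along which they converge locally uniformly to a function $U_\infty$ with $|U_\infty|\le1$. By (7.11) and dominated convergence,
$$q^{-m}L(1-\zeta/q)\to\frac1{\Gamma(m)}\int_0^\infty r^{m-1}e^{-\zeta r}U_\infty(r)\,dr,$$
locally uniformly in $\operatorname{Re}\zeta>0$. Differentiating in $\zeta$, we get
$$q^{-m-1}L'(1-\zeta/q)\to\Lambda(\zeta)=\frac1{\Gamma(m)}\int_0^\infty r^me^{-\zeta r}U_\infty(r)\,dr.$$

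Fix $\eta\in(0,1)$ and $T>0$, and take $g$ from Lemma 7.2. Once $1-1/q\ge\eta$,
$$q\,\mathbf P(Q\ge q)\le\mathbf E\,Qe^{(1-1/q)(Q-q)}g(Q-q).$$
With $\zeta=1-i\tau$, Fourier inversion turns this into
$$q^{1-m}e^q\,\mathbf P(Q\ge q)\le\frac1{2\pi}\int_{-qT}^{qT}\hat g(\tau/q)\,e^{\zeta}\,q^{-m-1}L'(1-\zeta/q)\,d\tau.$$
By (7.15), the integrand is dominated by a constant times $|\zeta|^{-m-1}$. So the right side tends to
$$\frac{\hat g(0)}{2\pi}\int e^\zeta\Lambda(\zeta)\,d\tau=\frac{\hat g(0)\,U_\infty(1)}{\Gamma(m)}\le\frac{1/\eta+2\pi/T}{\Gamma(m)},$$
where the equality is again Fourier inversion.

Let $\eta\uparrow1$ and $T\to\infty$, and recall that $\mathbf P(\chi_d^2\ge2q)\sim q^{m-1}e^{-q}/\Gamma(m)$. Every sequence thus has a subsequence along which the upper limit of the ratio of the two tails is at most $1$. This proves (5.8).
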